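\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{A Smoothed Analysis of the Greedy Algorithm\\ When Contexts Are Perturbed Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm for linear contextual bandits never explores, and in the worst case it never learns. Kannan, Morgenstern, Roth, Waggoner and Wu showed that it does learn if an adversary's contexts receive small Gaussian perturbations. Their perturbations are redrawn in every round. This leaves open whether greedy succeeds because the instance is generic, or because nature keeps randomizing on its behalf. We show that fresh randomness is unnecessary. Each of $M$ arms in $\R^d$ is perturbed once, with a small standard deviation $\sigma$, and keeps its context however often it is offered. If no arm is pulled more than $m$ times, greedy has regret $\tO(dm+m^{1/3}\sqrt{dT}/\sigma)$. The dependence on $M$ is polylogarithmic, and the dependence on $m$, $T$ and $\sigma$ is tight. In general, greedy can fail only by fixating on about $d$ arms. When it selects $T$ arms without replacement from a fixed pool, its total loss against the best $T$ arms has a bound that does not depend on $T$. The proofs rest on one geometric fact: points extracted from a perturbed set by maximizing adaptively chosen linear functions are about as far from every hyperplane as independent Gaussian samples would be.
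\end{abstract}

\section{Introduction}

A learner that decides whom to lend to, whom to hire, or which compound to test finds out only about the candidates it chooses. The textbook remedy is to explore, by sometimes choosing a candidate who looks worse in order to learn more. Decision makers often decline to do this, because it costs something now and because the cost falls on particular people. They fit a model to the data in hand and choose the candidate it ranks first. This is the \emph{greedy algorithm}, and on worst-case instances it can repeat the same mistake forever.

\citet{KMRWW18} proposed that such instances are fragile. They proved that if an adversary chooses the candidates' features, and these are then slightly perturbed, greedy learns a shared linear reward function with $\tO(\sqrt T)$ regret. They interpreted this to mean that myopia is harmless on generic instances.

The theorem and its interpretation are some distance apart. In the smoothed analysis of \citet{ST04}, an input is perturbed once and the algorithm then runs on it. In the bandit model, all candidates are replaced in every round by newly perturbed ones. The learner thus receives independent randomness at each step, which is much of what an exploration scheme would have supplied. Many applications offer nothing of the kind. An applicant who is turned down today stays on the waiting list with the same file. A chemical library is fixed before screening begins. The candidates available later are exactly those that the learner's earlier models rejected, so a bias in those models has every chance to sustain itself.

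Greedy nevertheless does well in such problems. \citet{GSC21} report, with some surprise, that greedy selection finds $87.9\%$ of the best $50{,}000$ molecules in a library of $10^8$ after testing $2.4\%$ of it. Their models are nonlinear, but even for linear models the existing analyses do not apply. Does greedy need a stream of fresh randomness, or is it enough that the instance is generic?

\subsection{Our Results}

There are $M$ arms. Each has a context $x_j\in\R^d$, obtained by adding a single $\N(0,\sigma^2I)$ perturbation to an adversarial point of the unit ball. In each round an adaptive adversary offers a menu of arms, which may include arms offered before. Pulling arm $j$ gives expected reward $\beta\cdot x_j$. Greedy refits least squares after every round. Formal definitions are in Section~\ref{sec:model}. In this summary the reward noise has constant scale and $\sigma\le d^{-1/2}$. We obtain the following.

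\begin{enumerate}
\item \emph{Rejected arms may return any number of times} (Theorem~\ref{thm:main}). If no arm is pulled more than $m$ times, greedy with no initial data has regret
\[ \tO\left(dm+\frac{m^{1/3}\sqrt{dT}}{\sigma}\right). \]
The dependence on $M$ is polylogarithmic. The single parameter model of \citet{KMRWW18} is a special case with $m=1$.

\item \emph{Fixation is the only way to fail} (Theorem~\ref{thm:main}). Put no limit on repetition. Once $F$ pulls have gone outside the $\tO(d)$ most pulled arms, the estimation error is $\tO(\sigma^{-1}(d/F)^{1/6})$. In a fixed instance with $N$ equally likely disjoint menus, greedy makes finitely many mistakes if $N\ge d$, and polynomially many if $N\ge(1+c)d$ for a constant $c>0$ (Corollary~\ref{cor:finite}). It can have linear regret if $N=d-1$.

\item \emph{In a fixed pool, the loss does not grow with the budget} (Theorem~\ref{thm:pool}). Suppose greedy selects $T$ arms without replacement. Their total value is within $\tO(d/(\sigma^3\|\beta\|))$ of that of the best $T$ arms, for all $T$ at once. If the pool consists of groups with different parameters, a bound independent of $T$ holds after a warm start (Theorem~\ref{thm:multi}).
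\end{enumerate}

Section~\ref{sec:lb} shows that the terms $dm$ and $m^{1/3}\sqrt T/\sigma$ are both necessary for greedy. It also shows that every algorithm can be made to lose $\tilde\Omega(d/(\sigma\|\beta\|))$ in a pool, so in the worst case exploration can improve our pool bound by at most $\tO(\sigma^{-2})$. Our adversary does not see the perturbation of an arm until that arm is pulled or leaves for good. Some such restriction is necessary (Remark~\ref{rem:peek}).

All the upper bounds follow from Theorem~\ref{thm:spread}, which involves neither least squares nor linear rewards. It applies to every procedure that repeatedly takes the arm maximizing a linear score. Among the first $D$ distinct arms taken, a slab of width $\epsilon\sigma$ contains only $\tO(d+\epsilon D)$. Up to logarithms, this is how $D$ independent Gaussian points behave.

\subsection{Related Work}

Our starting point is \citet{KMRWW18}, whose single parameter bound is $\tO(\sqrt{dT}/\sigma^2)$. \citet{SWB20} improve this to $\tO(\sqrt{dT}/\sigma)$ for an episodic variant of greedy. They also reduce the warm start in the multiple parameter setting to order $d/\sigma^4$ per parameter. \citet{RSVW23} show that batched greedy is nearly optimal in Bayesian regret. \citet{BBK21} and \citet{KO24} give logarithmic or polylogarithmic bounds for i.i.d.\ contexts. All of these works draw new contexts in every round and lower bound the information gained in each round. That step fails in our model (Section~\ref{sec:approach}).

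For instances that are fixed in advance, \citet{SXZ25} characterize when greedy succeeds asymptotically with a finite reward class, with constants that depend on the instance. \citet{HLS20} show that an exploring algorithm has bounded regret when the optimal arms span $\R^d$, a condition related to our threshold $N=d$. \citet[Theorem 8.7]{SZB26} show that greedy can lock onto a wrong arm when a few Gaussian arms are drawn once and may be pulled without limit. Our results say that every failure on a perturbed instance has this form. \citet{BHJK20} obtain good Bayesian regret for greedy with many arms by a different mechanism, which is that nearly optimal arms are plentiful.

Selection without replacement is also known as active search, where myopic policies can be arbitrarily poor in the worst case \citep{GKXSM12}. \citet{VMRKK15} give an upper confidence algorithm whose loss, for linear rewards and arbitrary pools, is $\tO(d\sqrt T)$. \citet{G20} studies a one-dimensional nonparametric version. That work obtains fast rates from the fact that pulling good arms in the wrong order costs nothing, and we use the same fact. We know of no earlier polynomial guarantee for greedy on a perturbed adversarial pool.

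Several ingredients of our proof are classical: deferred decisions, likelihood ratio martingales, and the use of a net to pass from small-ball estimates to a least singular value \citep{RV09}. Lemma~\ref{lem:W} is an analogue of the Gamma law for Poisson stopping sets \citep{Z99}. The use of the Mills ratio in Lemma~\ref{lem:convex} resembles its use for Gaussian maxima \citep{CCK15} and in the margin condition of \citet{KMRWW18}.

\section{Model and Preliminaries}\label{sec:model}

There are $M\ge2$ arms. Arm $j$ has context $x_j=\mu_j+e_j\in\R^d$, where $\|\mu_j\|\le1$. The perturbations $e_j\sim\N(0,\sigma^2I)$ are independent and are drawn once, with $0<\sigma\le1$. In round $t$ the learner is shown the contexts of a nonempty menu $A^t\subseteq[M]$. It pulls an arm $i^t\in A^t$ and observes $r^t=v_{i^t}+\eta^t$, where $v_j$ is the \emph{value} of arm $j$. Its regret is
\[ \Regret(T)=\sum_{t=1}^T\Big(\max_{j\in A^t}v_j-v_{i^t}\Big). \]

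\paragraph{Single Parameter Setting.} Here $v_j=\beta\cdot x_j$ for one unknown $\beta$ with $\|\beta\|\le1$.

\paragraph{Multiple Parameter Setting.} The arms are divided in advance into $k$ known groups. Arm $j$ belongs to group $g(j)$ and has value $v_j=\beta_{g(j)}\cdot x_j$, where each $\|\beta_i\|\le1$.

\subsection{Persistent Adversaries}

The \emph{history} records the menus, the means $\mu_j$ of the arms offered so far, and the identities, contexts and rewards of the arms pulled.

\begin{definition}[Persistent adversary]
In round $t$, a persistent adversary chooses the menu $A^t$ and the means of any arms that it offers for the first time. At the end of the round it may \emph{retire} arms. A retired arm is never offered again, and its context is added to the history. All these choices may depend on the history, the unknown parameters, and independent coins.
\end{definition}

An arm that has been offered but neither pulled nor retired is \emph{hidden}. Given all perturbations and the past, the law of $\eta^t$ depends only on the history, including the current pull. It is $s$-subgaussian, meaning that $\E e^{a\eta^t}\le e^{a^2s^2/2}$ for all real $a$.

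The adversary of \citet{KMRWW18} offers a fixed number of new arms in each round and then retires them all. At the other extreme is a \emph{fixed pool}, where all means are chosen at the start and the menu consists of all unpulled arms. For a pool we write $v_{(1)}\ge v_{(2)}\ge\cdots$ for the sorted values, and define
\[ \Loss(T)=\sum_{t=1}^Tv_{(t)}-\sum_{t=1}^Tv_{i^t}. \]
Some arm of value at least $v_{(t)}$ is available in round $t$, so $\Loss(T)\le\Regret(T)$. Without perturbation a pool is as hard as an ordinary bandit problem, since it can contain $T$ copies of each arm.

The notation $\tO$ hides factors polylogarithmic in $M,T,d,k,1/\sigma$ and $1/\delta$. We use
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=1+\sqrt{2\ln M},\qquad \tau=\frac{\sigma}{1100\,\ell},\qquad R=1+\sigma\Big(\sqrt d+\sqrt{2\ln(M/\delta)}\Big),\\
q_0=\Big\lceil d+d\ln\frac{400MR\ell}{\sigma}+\ln\frac{25M^6}{\delta^2}\Big\rceil=\tO(d).
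\end{gathered}
\end{equation}
By Gaussian concentration, all contexts have norm at most $R$ with probability $1-\delta$. When $\sigma\le d^{-1/2}$ we have $R=\tO(1)$. Our proofs intersect $O(1)$ events of probability $1-\delta$, or $O(k)$ of them in Section~\ref{sec:multi}. We rescale $\delta$ without comment in statements that use $\tO$.

\subsection{Proof Approach and Key Conditions}\label{sec:approach}

Least squares is accurate when the pulled contexts do not lie near a common hyperplane. There are two standard ways to show this, and neither works here.

The first is to show that each pulled context has substantial variance given the past. Consider a one-dimensional Gaussian pool and a learner that always takes the largest remaining point. For $t\le M/2$, its $t$-th point is typically within $O(\sigma/t)$ of the previous one. So almost no randomness is left in any single round.

The second is to show that \emph{all} large sets of arms are well conditioned. But in a Gaussian pool, some $D$ points lie within $O(\sigma D/M)$ of a hyperplane. This approach must lose a factor polynomial in $M$.

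We therefore use a condition on the whole set of pulled arms, and prove it from the way they are selected. A \emph{slab of half-width $w$} is a set $\{x:|u\cdot x-c|\le w\}$ with $\|u\|=1$.

\begin{condition}[Spread]\label{cond:spread}
A set of $D$ arms is \emph{$(q_0,\tau)$-spread} if, for every $w\ge0$, every slab of half-width $w$ contains at most $\max\{q_0,\,wD/\tau\}$ of their contexts.
\end{condition}

The word ``spread'' alone refers to the parameters in \eqref{eq:params}. This condition does the work of both the diversity and the margin conditions of \citet{KMRWW18}. Applied to the arms that greedy pulls, it gives accurate estimates. Applied to the best arms in a pool, it shows that few of them are nearly tied.

The reason it holds is convexity. Each time an arm is rejected, the history confines its context to a halfspace. So the region that has been \emph{ruled out} for that arm is the complement of a convex set. Such a region cannot have much of its Gaussian mass in a thin slab. Moreover, ruling out a total mass of $D$ over all arms requires about $D$ distinct pulls. The search has therefore covered little mass inside any slab, and so cannot have found many arms there. Two martingales make this precise.

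\section{Single Parameter Setting}\label{sec:single}

In round $t$, Greedy computes $\bh^t\in\arg\min_\theta\sum_{t'<t}(\theta\cdot x_{i^{t'}}-r^{t'})^2$. If there are several minimizers, it may choose among them using the history. It then pulls the arm in $A^t$ that maximizes $\bh^t\cdot x_j$, breaking ties by index. Let $V^t=\sum_{t'<t}x_{i^{t'}}x_{i^{t'}}^\top$.

\subsection{Regret framework for spread arms}

\begin{lemma}\label{lem:ols}
Fix $\lambda_0>0$ and let $B_t=s\sqrt{2d\ln(1+tR^2/\lambda_0)+4\ln(1/\delta)}$. With probability $1-\delta$, the following holds for all $t$. If all contexts have norm at most $R$ and $\lmin(V^t)\ge\lambda_0$, then $\|\bh^t-\beta\|\le B_t/\sqrt{\lmin(V^t)}$.
\end{lemma}
\begin{proof}
Let $y=\sum_{t'<t}\eta^{t'}x_{i^{t'}}$, so that $\bh^t-\beta=(V^t)^{-1}y$. Since $2V^t\succeq V^t+\lambda_0I$,
\[ \lmin(V^t)\,\|\bh^t-\beta\|^2\le y^\top(V^t)^{-1}y\le2y^\top(V^t+\lambda_0I)^{-1}y. \]
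Apply Fact~\ref{fact:selfnorm} with $\det(V^t+\lambda_0I)\le(\lambda_0+tR^2)^d$.
\end{proof}

Unless stated otherwise we take $\lambda_0=\tau^2/4$, so that $B_T=\tO(s\sqrt d)$.

Spread concerns distinct arms, whereas $V^t$ counts repetitions. An adversary may try to repeat the arms closest to some hyperplane. To find very close ones, however, it must let the learner pull many arms, and those pulls are informative. The next lemma balances the two effects.

\begin{lemma}\label{lem:eig}
Suppose the set of arms pulled before round $t$ is spread. Let $F\ge q\ge q_0$ be reals such that every set of at most $q$ arms misses at least $F$ of the pulls. Then
\[ \lmin(V^t)\ge\tfrac14\,\tau^2q^{2/3}F^{1/3}. \]
\end{lemma}
\begin{proof}
Let $D$ be the number of distinct arms pulled, and fix a unit vector $u$. At most $q$ of these arms satisfy $|u\cdot x_j|\le\tau q/D$. Hence
\[ u^\top V^tu\ge F\tau^2q^2/D^2. \]
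If $D\le2q$, this is at least $\tau^2F/4$, which suffices. Otherwise at most $D/2$ of the arms satisfy $|u\cdot x_j|\le\tau/2$, so also $u^\top V^tu\ge\tau^2D/8$. Take the geometric mean of the two bounds with weights $1/3$ and $2/3$.
\end{proof}

\begin{lemma}\label{lem:regret}
Suppose that all contexts have norm at most $R$, that the event of Lemma~\ref{lem:ols} holds, and that the set of pulled arms is always spread. If no arm is pulled more than $m$ times in $T$ rounds, then
\begin{equation}\label{eq:err}
\|\bh^t-\beta\|\le\frac{4B_Tm^{1/3}}{\tau\sqrt t}\qquad\text{for }2mq_0<t\le T.
\end{equation}
Suppose further that $R'$ satisfies
\begin{equation}\label{eq:Rprime}
|\beta\cdot x_j|\le R'\quad\text{and}\quad|(\bh^t-\beta)\cdot x_j|\le R'\|\bh^t-\beta\|\qquad\text{for all }t\le T,\ j\in A^t,
\end{equation}
as $R'=R$ does. Then $\Regret(T)\le4R'mq_0+16R'B_Tm^{1/3}\sqrt T/\tau$.
\end{lemma}
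\begin{proof}
For $t>2mq_0$, apply Lemma~\ref{lem:eig} with $q=(t-1)/(2m)$ and $F=(t-1)/2$. It gives $\lmin(V^t)\ge\lambda_0$ and $\lmin(V^t)\ge\tau^2t/(16m^{2/3})$, so \eqref{eq:err} follows. Each of the first $2mq_0$ rounds costs at most $2R'$. Since Greedy maximizes the predicted value, each later round costs at most $2R'\|\bh^t-\beta\|$. Sum over $t$.
\end{proof}

\subsection{The Gaussian persistent adversary}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
Against any persistent adversary, Greedy satisfies the following with probability $1-\delta$.
\begin{enumerate}
\item[(a)] Let $m$ be the largest number of times any arm is pulled in the first $T$ rounds. Then
\[ \Regret(T)\le R\cdot\tO\left(dm+\frac{s\,m^{1/3}\sqrt{dT}}{\sigma}\right). \]
\item[(b)] If pulled arms are never offered again, then $\Regret(T)\le\tO(d+s\sqrt{dT}/\sigma)$.
\item[(c)] Suppose that before a round $t\le T$, some number $F\ge q_0$ of pulls have gone outside the $q_0$ most pulled arms. Then $\|\bh^t-\beta\|\le\tO\big(\frac s\sigma(d/F)^{1/6}\big)$.
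\end{enumerate}
\end{theorem}

The main task is to verify Condition~\ref{cond:spread}, and we do so for a larger class of algorithms. A \emph{linear rule} uses the history to choose vectors $\theta_j^t$ for $j\in A^t$. It then pulls the arm with the largest \emph{score} $\theta^t_j\cdot x_j$, breaking ties by index. Until the end of Lemma~\ref{lem:hidden}, fix a linear rule, a persistent adversary, and a set of arms $G\subseteq[M]$. Section~\ref{sec:multi} will take $G$ to be a group.

Write $\gamma_j=\N(\mu_j,\sigma^2I)$, and let $y^t$ be the winning score in round $t$. For an arm not pulled in the first $t$ rounds, define the convex set
\[ K_j^t=\{x:\ \theta_j^{t'}\cdot x\le y^{t'}\text{ for all }t'\le t\text{ with }j\in A^{t'}\}. \]
Call $j\in A^t$ \emph{uncertain} in round $t$ if it is hidden and $\theta_j^t\ne0$. The history determines the scores of all other arms in $A^t$.

\begin{lemma}\label{lem:deferred}
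Given the history just before the pull in round $t$, the hidden contexts are independent, and $x_j$ has law $\gamma_j(\cdot\mid K_j^{t-1})$. The same holds just after the pull, with $K_j^t$ in place of $K_j^{t-1}$.
\end{lemma}
\begin{proof}
We use induction. Given the history, the choices of menus, means and score vectors are independent of the hidden contexts, and so is the reward noise. A new arm has law $\gamma_j$ and is independent of the rest. Disclosing a retired context does not affect the others, by independence.

It remains to consider a pull. The scores of uncertain arms are independent and have no atoms, so almost surely none of them is involved in a tie. Fix an arm $i$ and its context. Up to a null set, the event $\{i^t=i\}$ is then either impossible or equal to the intersection of the events $\{\theta_j^t\cdot x_j\le\theta_i^t\cdot x_i\}$ over uncertain $j\ne i$. Conditioning a product measure on this product event conditions each factor on its own halfspace.
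\end{proof}

The next lemma contains all the geometry that we need.

\begin{lemma}\label{lem:convex}
Let $\gamma=\N(\mu,\sigma^2I)$, let $K$ be convex, and let $S$ be a slab of half-width $w$. Then
\[ \gamma(S\setminus K)\le\frac{2w\ell}{\sigma}\Big(1-\gamma(K)+\frac1M\Big). \]
\end{lemma}
\begin{proof}
Condition on a line perpendicular to the slab, and parametrize it by a standard normal coordinate $z$, with density $\phi$ and distribution function $\Phi$. On this line $S$ is an interval of length $2w/\sigma$, and $K$ is an interval, possibly empty. Let $p$ be the conditional probability of the complement of $K$.

If $z\notin K$, then one of the two half-lines ending at $z$ is disjoint from $K$. Hence $p\ge1-\Phi(|z|)$. For such $z$ with $|z|\le\sqrt{2\ln M}$, Fact~\ref{fact:mills} gives $\phi(z)\le\ell p$. For larger $|z|$ we have $\phi(z)\le1/M$. So $S\setminus K$ has conditional probability at most $(2w/\sigma)(\ell p+1/M)$. Average over lines.
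\end{proof}

Our first martingale says that ruling out mass requires pulls. Fix $\alpha\in(0,1/2]$. Let $W_j^t=1-\alpha$ if arm $j$ has been pulled by the end of round $t$, and let $W_j^t=\gamma_j(K_j^t)^{-\alpha}\ge1$ otherwise. An arm not yet offered has $W_j^t=1$.

\begin{lemma}\label{lem:W}
The product $W^t=\prod_{j\in G}W_j^t$ is a nonnegative supermartingale with $W^0=1$.
\end{lemma}
\begin{proof}
Let $U$ be the set of arms in $G$ that are uncertain in round $t$. No factor outside $U$ can increase in this round, so we may assume that $U$ is nonempty. Condition on the history before the pull and on the contexts of $A^t\setminus U$. By Lemma~\ref{lem:deferred}, the scores in $U$ remain independent, with continuous distribution functions $\Psi_j$. If $j\in U$ is rejected, then $\gamma_j(K_j^t)=\gamma_j(K_j^{t-1})\Psi_j(y^t)$.

Let $Y$ be the largest score in $U$, and let $c$ be the largest in $A^t\setminus U$, or $-\infty$ if there is none. Put $\Psi=\prod_{j\in U}\Psi_j$, so that $\Psi(Y)$ is uniform on $[0,1]$. If $Y<c$, then $W^t/W^{t-1}\le\Psi(c)^{-\alpha}$. If $Y>c$, the winner's factor falls from at least $1$ to $1-\alpha$, so $W^t/W^{t-1}\le(1-\alpha)\Psi(Y)^{-\alpha}$. The conditional expectation of the ratio is therefore at most
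\[ \Psi(c)^{1-\alpha}+(1-\alpha)\int_{\Psi(c)}^1z^{-\alpha}\,dz=1.\qedhere \]
\end{proof}

The second martingale is a likelihood ratio that grows when a pulled arm lies in a given slab. It shrinks when part of the slab is ruled out for an unpulled arm. Lemma~\ref{lem:convex} shows that the growth of $W^t$ makes up for this shrinkage.

\begin{lemma}\label{lem:slabs}
Fix integers $1\le q\le D$ and a finite family $\mathcal S$ of slabs of half-width $w>0$. Consider the event that, at some time, at most $D$ arms of $G$ have been pulled and $q$ of them lie in one slab of $\mathcal S$. Its probability is at most
\[ 3\sqrt{|\mathcal S|\Big(\frac{22Dw\ell}{q\sigma}\Big)^{q}}. \]
\end{lemma}
\begin{proof}
Let $\alpha=q/(2D)$ and $\lambda=\alpha\sigma/(4w\ell)$. Fix $S\in\mathcal S$ and put $h=1+\lambda\mathbf 1_S$. Define
\[ Z_j^t=\frac{h(x_j)}{1+\lambda\gamma_j(S)}\ \text{ if $j$ has been pulled by round $t$,}\qquad Z_j^t=\frac{1+\lambda\gamma_j(S\mid K_j^t)}{1+\lambda\gamma_j(S)}\ \text{ otherwise.} \]
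An arm not yet offered has $Z_j^t=1$. Let $Z^t=\prod_{j\in G}Z_j^t$.

In round $t$, only the factors of the hidden arms in $G\cap A^t$ change. By Lemma~\ref{lem:deferred}, both just before and just after the pull, their product equals the conditional expectation of the same random variable, $\prod_jh(x_j)/(1+\lambda\gamma_j(S))$. So $Z^t$ is a nonnegative martingale with $Z^0=1$.

We next bound $Z^tW^t$ from below, one arm at a time. For an unpulled arm, let $p=1-\gamma_j(K_j^t)$. Using $\gamma_j(S\mid K_j^t)\ge\gamma_j(S\cap K_j^t)$ and then Lemma~\ref{lem:convex},
\[ Z_j^t\ge1-\lambda\gamma_j(S\setminus K_j^t)\ge1-\frac\alpha2\Big(p+\frac1M\Big)\ge e^{-\alpha(p+1/M)}. \]
The last step uses $1-z\ge e^{-2z}$ on $[0,1/2]$. Since $W_j^t=(1-p)^{-\alpha}\ge e^{\alpha p}$, we get $Z_j^tW_j^t\ge e^{-\alpha/M}$.

For a pulled arm, $\gamma_j(S)\le2w/(\sigma\sqrt{2\pi})$ gives $\lambda\gamma_j(S)\le\alpha/5$. Also $1-\alpha\ge e^{-1.4\alpha}$. Hence $Z_j^tW_j^t\ge h(x_j)e^{-2\alpha}$.

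If the event in the lemma occurs for $S$ at time $t$, it follows that
\[ Z^tW^t\ge\lambda^qe^{-2\alpha D-\alpha}\ge\lambda^qe^{-q-1/2}. \]
Define $\zeta>0$ by $|\mathcal S|/\zeta^2=\lambda^qe^{-q-1/2}$. Then either $W^t\ge1/\zeta$ or $Z^t\ge|\mathcal S|/\zeta$. The process $W^t$ does not depend on $S$. By Fact~\ref{fact:ville} and a union bound over $\mathcal S$, the event has probability at most $2\zeta$. Finally, substitute $\lambda=q\sigma/(8Dw\ell)$ and use $8e<22$ and $2e^{1/4}<3$.
\end{proof}

\begin{theorem}[Linear rules select arms in general position]\label{thm:spread}
Fix any $R\ge1$ and $\delta\in(0,1)$. For integers $d<q\le D$, let
\[ \kappa=\frac{q\sigma}{400DR\ell},\qquad \epsilon(q,D)=R\kappa\left(\frac{\kappa^d\delta^2}{25D^6}\right)^{1/(q-d)}. \]
With probability $1-\delta$, the following holds at all times. If $D$ arms of $G$ have been pulled and $d<q\le D$, then no slab of half-width $\epsilon(q,D)$ contains $q$ of their contexts that have norm at most $R$. On this event, if all contexts have norm at most $R$, then the set of pulled arms of $G$ is always $(q_0,\tau)$-spread.
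\end{theorem}
\begin{proof}
Fix $q$ and $D$, and write $\epsilon=\epsilon(q,D)$ and $\rho=\epsilon/R\le1$. By Fact~\ref{fact:net}, the unit sphere has a $\rho$-net of size at most $2d(3/\rho)^{d-1}$. The interval $[-R,R]$ has an $\epsilon$-net of size at most $2/\rho$. Let $\mathcal S$ consist of the slabs of half-width $3\epsilon$ whose normal $u$ and offset $c$ come from these nets. Then $|\mathcal S|\le(6/\rho)^d$.

Inside the ball of radius $R$, every slab of half-width $\epsilon$ is contained in a member of $\mathcal S$. By Lemma~\ref{lem:slabs}, the claim fails for this pair $(q,D)$ with probability at most
\[ 3\sqrt{\Big(\frac6\rho\Big)^d\Big(\frac{66DR\rho\ell}{q\sigma}\Big)^q}\le3\sqrt{\rho^{q-d}\kappa^{-q}}=\frac{3\delta}{5D^3}. \]
The sum over all $q\le D$ and all $D$ is less than $\delta$.

If $q\ge q_0$, the definition of $q_0$ gives $\epsilon(q,D)\ge R\kappa/e\ge\tau q/D$. So a slab of half-width $w$ that contains $q\ge q_0$ of the contexts must have $w>\tau q/D$. This is Condition~\ref{cond:spread}.
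\end{proof}

\begin{remark}
The proof did not use how the scores were computed. It applies equally to ridge regression, the Lasso and logistic regression, to batched updates, and to rewards that are a nonlinear function of the pulled context.
\end{remark}

One more lemma removes the factor $R$ when arms are not pulled twice.

\begin{lemma}\label{lem:hidden}
Let $u_j^t$ be unit vectors determined by the history before the pull in round $t$. With probability $1-\delta$, for all $t\le T$ and all hidden $j\in A^t$,
\[ |u_j^t\cdot x_j|\le R':=1+2\sigma\sqrt{\ln(2MT/\delta)}. \]
\end{lemma}
\begin{proof}
Let $a=2\sqrt{\ln(2MT/\delta)}$. By Lemma~\ref{lem:deferred}, a hidden arm has $|u_j^t\cdot e_j|>a\sigma$ with conditional probability at most
\[ \min\Big\{1,\ \frac{2e^{-a^2/2}}{\gamma_j(K_j^{t-1})}\Big\}\le\sqrt2\,e^{-a^2/4}\,\gamma_j(K_j^{t-1})^{-1/2}. \]
Apply Lemma~\ref{lem:W} with $G=\{j\}$ and $\alpha=1/2$. It shows that the pair $(j,t)$ violates the claim with probability at most $\sqrt2e^{-a^2/4}\le\delta/(MT)$.
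\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Greedy is a linear rule. Intersect the events of Theorem~\ref{thm:spread} (with $G=[M]$) and Lemma~\ref{lem:ols} with the event that all contexts have norm at most $R$. Part (a) is Lemma~\ref{lem:regret} with $R'=R$. In part (b), every arm on the menu is hidden. Lemma~\ref{lem:hidden}, applied to the directions of $\beta$ and $\bh^t-\beta$, then gives \eqref{eq:Rprime} with $R'=\tO(1)$. For part (c), Lemma~\ref{lem:eig} with $q=q_0\ge d$ and Lemma~\ref{lem:ols} give $\|\bh^t-\beta\|\le2B_T/(\tau d^{1/3}F^{1/6})$.
\end{proof}

\subsection{Fixed pools}

In a pool, an error matters only if it leads to selecting an arm outside the best $T$. We show that this happens only near the beginning and near the end of the run.

\begin{theorem}\label{thm:pool}
Consider a fixed pool with $\beta\ne0$. With probability $1-\delta$, for all $T\le M$ simultaneously, Greedy has
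\[ \Loss(T)\le\tO\left(d+\frac{ds^2}{\sigma^3\|\beta\|}\right), \]
and it finds all but $\tO\big(d+s\sqrt{dT}/(\sigma^2\|\beta\|)\big)$ of the best $T$ arms in its first $T$ pulls.
\end{theorem}
\begin{proof}
Use the events from the proof of Theorem~\ref{thm:main}(b), with horizon $M$. All values are at most $R'=\tO(1)$ in absolute value. By \eqref{eq:err}, in each round $t>2q_0$, every unpulled arm has prediction error at most $\xi/\sqrt t$, where
\[ \xi=4R'B_M/\tau=\tO(s\sqrt d/\sigma). \]
The rule that scores arms by the true $\beta$ is also a linear rule, and it pulls them in order of value. By Theorem~\ref{thm:spread}, we may therefore assume that the set of the best $T$ arms is spread for every $T$.

Fix $T$. Call a round $t\le T$ a \emph{mistake} if $i^t$ is not among the best $T$ arms. Pair each mistake with a different one of the best $T$ arms that is missed. A missed arm is available in all $T$ rounds. So each pair contributes at most $2R'$ to the loss, and at most $2\xi/\sqrt t$ if $t>2q_0$.

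If $t>2q_0$ is a mistake, then $v_{(T)}\ge v_{i^t}\ge v_{(t)}-2\xi/\sqrt t$. The arms ranked $t$ to $T$ thus lie in a slab of half-width $\xi/(\|\beta\|\sqrt t)$. With $a=\xi/(\tau\|\beta\|)$, spread gives
\[ T-t+1\le\max\{q_0,\ aT/\sqrt t\}. \]
So every mistake is of one of three kinds:
\begin{itemize}
\item It is among the first $2q_0$ or the last $q_0$ rounds. These contribute at most $6R'q_0$.
\item It has $2q_0<t\le T/2$ and $t\le4a^2$. These contribute at most $\sum_{t\le4a^2}2\xi/\sqrt t\le8a\xi$.
\item It has $t>\max\{2q_0,T/2\}$ and $T-t+1\le a\sqrt{2T}$. These contribute at most $a\sqrt{2T}\cdot2\xi\sqrt{2/T}=4a\xi$.
\end{itemize}
Hence $\Loss(T)\le6R'q_0+12\xi^2/(\tau\|\beta\|)$. The number of mistakes is at most $3q_0+\min\{T,4a^2\}+a\sqrt{2T}\le3q_0+4a\sqrt T$.
\end{proof}

\subsection{Fixed instances}

So far $\beta$ was chosen before the perturbation. In fact one perturbed instance works for every $\beta$, including those chosen with knowledge of the perturbation.

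\begin{corollary}\label{cor:uniform}
Fix the means and a rule for choosing menus that does not depend on $\beta$. Let the noise be $\N(0,s^2)$ with $s>0$. With probability $1-\delta$, the perturbed instance has the following property: for every $\beta$ in the unit ball, the bound of Theorem~\ref{thm:main}(a) holds with conditional probability $1-\delta$. Here $\tO$ also hides $\ln(2+1/s)$.
\end{corollary}
\begin{proof}
Let $\mathcal C$ be a net of the unit ball with radius $\rho=\min\{1,\delta s/(R\sqrt T)\}$ and size at most $(3/\rho)^d$. For each parameter in $\mathcal C$, apply Theorem~\ref{thm:spread} with the same $R$ and with failure probability $\delta^2/|\mathcal C|$. This keeps $q_0=\tO(d)$. By Markov's inequality and a union bound, with probability $1-\delta$ over the perturbations, each parameter in $\mathcal C$ has conditional failure probability at most $\delta$.

Fix such contexts, with all norms at most $R$. The laws of the $T$-round history under two parameters at distance at most $\rho$ have relative entropy at most $TR^2\rho^2/(2s^2)$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. So under every $\beta$, the pulled arms remain spread with probability $1-3\delta/2$. Lemma~\ref{lem:ols} holds conditionally on the contexts, and Lemma~\ref{lem:regret} completes the proof.
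\end{proof}

Next consider an ordinary stochastic contextual bandit with finitely many types of individuals. There are $N$ disjoint menus of at most $k$ arms each, and we set $M=Nk$. In every round one menu is drawn uniformly at random, and the process runs forever. A \emph{mistake} is now a round with positive regret.

\begin{corollary}\label{cor:finite}
Let $\beta\ne0$. If $N\ge d$, then almost surely Greedy makes finitely many mistakes. If $N\ge(1+c)d$ for a constant $c>0$, then with probability $1-\delta$ it makes none after a number of rounds polynomial in $N,k,s,1/\sigma,1/\|\beta\|$ and $1/\delta$. Both claims also hold after a warm start.
\end{corollary}
\begin{proof}
Suppose $N>d$, and let $\epsilon=\epsilon(N,M)$. Then
\[ 1/\epsilon\le(400kR\ell/\sigma)^{N/(N-d)}\cdot25M^6/\delta^2, \]
which is polynomial when $N\ge(1+c)d$. Since $\epsilon(N,D)$ decreases in $D$, Theorem~\ref{thm:spread} shows that for each unit vector $u$, fewer than $N$ pulled arms have $|u\cdot x_j|\le\epsilon$. So some menu contains none of them.

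By a Chernoff bound, with probability $1-\delta$, every menu appears at least $t/(2N)$ times in the first $t$ rounds, for all $t\ge8N\ln(16N^2/\delta)$. For those $t$ we get $\lmin(V^{t+1})\ge t\epsilon^2/(2N)$.

The difference of two values is Gaussian with standard deviation $\sqrt2\sigma\|\beta\|$. So with probability $1-\delta$, all differences within menus exceed $\Gamma=\delta\sigma\|\beta\|/(Nk^2)$ in absolute value. Apply Lemma~\ref{lem:ols} with $\lambda_0=1$. For $t$ as above, round $t+1$ is not a mistake once
\[ t>\frac{2N}{\epsilon^2}\max\{1,\ 4R^2B_t^2/\Gamma^2\}. \]
As $B_t^2$ is logarithmic in $t$, this holds for all $t$ beyond the claimed bound.

If $N=d$, any $d$ contexts are almost surely linearly independent. The same argument then applies with some random $\epsilon>0$. Letting $\delta\to0$ gives the almost sure claim. A warm start is a sequence of singleton menus and changes nothing in the argument.
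\end{proof}

We do not know whether the bound remains polynomial all the way down to $N=d$.

\section{Multiple Parameter Setting}\label{sec:multi}

We treat this setting for fixed pools. Greedy now fits one least squares estimate per group, and scores each arm with the estimate for its group. As in \citet{KMRWW18}, pulls from one group say nothing about another, so we allow a warm start. The first $kn$ pulls are $n$ arms from each group, specified in advance. They count toward the budget $T$ and toward the loss. Let $b=\min_i\|\beta_i\|>0$.

\begin{theorem}\label{thm:multi}
There is a warm start size $n=\tO\big(d+ds^2/(\sigma^4b^2)\big)$ with the following property. In any fixed pool whose groups each have at least $n$ arms, with probability $1-\delta$, for all $kn\le T\le M$,
\[ \Loss(T)\le\tO\left(kn+\frac{kds^2}{\sigma^3b}\right). \]
\end{theorem}

Some groups may be estimated much less accurately than others. We show that, when it matters, such groups also have few arms near the cutoff.

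\begin{proof}
The warm start consists of singleton menus, and Greedy is a linear rule. Apply Theorem~\ref{thm:spread} and Lemmas~\ref{lem:ols}, \ref{lem:eig} and~\ref{lem:hidden} to each group, as in the proof of Theorem~\ref{thm:pool}. With the same $\xi$ and $R'$, we may assume the following.
\begin{itemize}
\item All values are at most $R'$ in absolute value.
\item Whenever $n_i\ge n$ arms of group $i$ have been pulled and the warm start is over, each unpulled arm of that group has prediction error at most $\xi/\sqrt{n_i}$. This requires only $n\ge2q_0$.
\item For every $i$ and $p$, the best $p$ arms of group $i$ are spread.
\end{itemize}
Let $w=\tau b/4$ and $n=\lceil\max\{2q_0,\xi^2/w^2\}\rceil$. After the warm start, all prediction errors of unpulled arms are at most $w$.

Fix $T$. Let $P_i$ be the set of arms in group $i$ with value at least $v_{(T)}-2w$, and let $p_i=|P_i|$. The set $P_i$ is spread. Its members with value at most $v_{(T)}+2w$ lie in a slab of half-width $2w/b=\tau/2$, so there are at most $\max\{q_0,p_i/2\}$ of them.

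Call an arm \emph{wrong} if it is pulled after the warm start and by round $T$, but is not among the best $T$. Call an arm \emph{missed} if it is among the best $T$ but is not pulled by round $T$. Consider a round in which a wrong arm is pulled. A missed arm is available, so the wrong arm has value at least $v_{(T)}-2w$ and belongs to some $P_i$. Also, no arm of value above $v_{(T)}+2w$ can still be available. So in this round $n_i\ge p_i/2$ for every group: by the previous paragraph if $p_i\ge2q_0$, and by the warm start otherwise. The prediction errors in group $i$ are then at most
\[ \epsilon_i=\min\{w,\ \xi\sqrt{2/p_i}\}, \]
which we read as $w$ if $p_i=0$.

It follows that $v_j-\epsilon_{g(j)}\le v_{j'}+\epsilon_{g(j')}$ for every missed arm $j$ and every wrong arm $j'$. Choose a number $c$ that is at least all of the left sides and at most all of the right sides. Pair the missed arms with the pulled arms outside the best $T$. Pairs that involve the warm start cost at most $2R'kn$ in total. Any other pair costs
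\[ v_j-v_{j'}\le(v_j-c)_++(c-v_{j'})_+. \]
If an arm of group $i$ contributes a nonzero term on the right, then it lies in $P_i$ and its value is within $\epsilon_i$ of $c$. By spread, there are at most $\max\{q_0,\epsilon_ip_i/(\tau b)\}$ such arms, and each contributes at most $\epsilon_i$. Therefore
\[ \Loss(T)\le2R'kn+k\Big(q_0w+\frac{2\xi^2}{\tau b}\Big).\qedhere \]
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first show that the cube root in Theorem~\ref{thm:main} is correct, together with the dependence on $T$ and $\sigma$. The adversary repeats those arms that turn out to be uninformative.

\begin{theorem}\label{thm:lb-repeat}
Let $d=1$ and let the noise be $\N(0,1)$. Let $T$ be even and larger than an absolute constant, let $1\le m\le T$, and let $\sigma\le1/(4\sqrt{2\ln(40T)})$. There are a parameter $\beta$ and a persistent adversary with $M=T+1$ under which no arm is pulled more than $m$ times and, with constant probability, Greedy has
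\[ \Regret(T)\ge\tfrac14\min\{T,\ m^{1/3}\sqrt T/\sigma\}. \]
\end{theorem}
\begin{proof}
Let $w=m^{-1/3}$, $n=Tw^2\ge T^{1/3}$, $\bar V=\sigma^2n$ and $\beta=\min\{1,\bar V^{-1/2}\}$. There are $T$ decoys with mean $0$ and one good arm with mean $1$. A decoy is \emph{small} if $|x_j|\le\sigma w$, which has probability between $w/2$ and $w$. The adversary offers the decoys one at a time. It keeps a small decoy until it has been pulled $m$ times, and any other decoy until it has been pulled once. After round $T/2$ it also offers the good arm, until that arm is pulled.

First consider the run in which the good arm is never offered. Its sequence of pulls does not depend on the noise. In expectation, a decoy uses at most $1+mw\le2/w^2$ rounds and adds at most $\sigma^2+mw\cdot\sigma^2w^2=2\sigma^2$ to $V^t$. For suitable absolute constants $c_1,c_2>0$, each of the following has probability at least $0.9$.
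\begin{itemize}
\item The first $\min\{T,\lceil100n\rceil\}$ decoys fill all $T$ rounds. Indeed, $T/m$ small decoys suffice. The expected number among $\lceil100n\rceil$ decoys is at least $50T/m$, so Chebyshev's inequality applies.
\item Those decoys add at most $c_2\bar V$ to $V^t$, by Markov's inequality.
\item The first $\lfloor n/40\rfloor$ decoys use at most $T/2$ rounds, by Markov's inequality.
\item Their squared contexts sum to at least $c_1\bar V$.
\item All $T+1$ perturbations are at most $1/4$ in absolute value.
\end{itemize}
Condition on contexts for which all five hold. Then $c_1\bar V\le V^t\le c_2\bar V$ for $T/2<t\le T$. The estimates are jointly distributed as $\bh^t=\beta+X(V^t)/V^t$, where $X$ is a standard Brownian motion. By scaling, with constant probability $X(z\bar V)<-z\sqrt{\bar V}$ for all $z\in[c_1,c_2]$. In that case $\bh^t<0$ throughout the second half.

When $\bh^t<0$, Greedy prefers every decoy to the good arm. So on this event the true run coincides with the one just analyzed, and each round of the second half costs at least $\beta/2$.
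\end{proof}

The next example embeds the classical failure of greedy in a perturbed instance. It shows that the term $dm$, and the threshold $N=d$ in Corollary~\ref{cor:finite}, are necessary.

\begin{theorem}\label{thm:lb-fix}
Let $d\ge2$ and $\sigma\le1/(4\sqrt{2\ln(4d)})$. Give Greedy a warm start of one pull per arm. Each of the following occurs with constant probability on some instance.
\begin{enumerate}
\item[(a)] No arm is pulled more than $m$ times, and the regret is at least $(d-1)(m-1)/2$.
\item[(b)] There are $d-1$ equally likely disjoint menus, and the regret grows linearly in $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\|\beta\|=1$ and $d$ arms. Arm $1$ has mean $\beta$ and $\N(0,1)$ reward noise. The others have mean $0$ and no noise. The $d$ contexts are almost surely linearly independent, so least squares predicts each arm's average observed reward. With constant probability, $|\beta\cdot e_j|\le1/4$ for all $j$ and the first reward of arm $1$ is below $-1/4$. Greedy then never prefers arm $1$ to another arm, although it is better by at least $1/2$. For (a), offer the menu $\{1,j\}$ in $m-1$ rounds for each $j>1$. For (b), use the menus $\{1,2\},\{3\},\dots,\{d\}$.
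\end{proof}

\begin{remark}\label{rem:peek}
An adversary that sees hidden contexts can force linear regret even with $m=1$. Take $d=\beta=1$, standard normal noise, $T\ge16$, two arms of mean $1$, and $\lceil4T^{3/2}\rceil$ decoys of mean $0$. With constant probability, both good arms have $x_j\ge3/4$ and at least $T$ decoys have $|x_j|\le\sigma/\sqrt T$. The adversary forces a pull of one good arm, and then offers the other against these decoys in turn. With constant probability the first pull has $x_{i^1}r^1<-3$. By Kolmogorov's inequality, with probability $3/4$ the decoys never add more than $3$ to $\sum_tx_{i^t}r^t$. The estimate then stays negative and Greedy pulls only decoys.
\end{remark}

Finally, we show that no algorithm improves on Theorem~\ref{thm:pool} by more than a factor $\tO(\sigma^{-2})$. Here $\beta$ is Gaussian with $\|\beta\|\approx b$. We drop the normalization $\|\beta\|\le1$, which affects only the additive term $\tO(d)$ in that theorem.

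\begin{theorem}\label{thm:lb-all}
Consider a pool of $M\ge4T$ arms with mean $0$, noise $\N(0,s^2)$, and $\beta\sim\N(0,\frac{b^2}{d}I)$. Every algorithm has
\[ \E[\Loss(T)]\ge\Omega\left(\min\Big\{\sigma bT,\ \frac{ds^2}{\sigma b\ln^3M}\Big\}\right). \]
\end{theorem}
\begin{proof}
Let $n\le T$. The last $T-n$ pulls are worth no more than the best $T-n$ arms, so
\[ \Loss(T)\ge nv_{(T)}-\sum_{t\le n}v_{i^t}. \]
We have $\E\|\beta\|\ge\E\|\beta\|_1/\sqrt d=b\sqrt{2/\pi}$. Fact~\ref{fact:order} then gives $\E v_{(T)}\ge\sigma b/2$.

Condition on the contexts, and let $\omega=\max_{i\ne j}|x_i\cdot x_j|$. Let $\bar\beta^t$ and $\Sigma^t$ be the posterior mean and covariance before round $t$. Then $\Sigma^t=(dI/b^2+V^t/s^2)^{-1}$, which implies $\Sigma^1-\Sigma^t\preceq(b^2/d)^2V^t/s^2$.

For each arm $j$, stop the process $\bar\beta^t\cdot x_j$ just before the reward of arm $j$ is observed. This is a martingale starting from $0$, with conditionally Gaussian increments of variance $x_j^\top(\Sigma^t-\Sigma^{t+1})x_j$. Up to round $n$, these variances sum to at most
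\[ \nu^2=(b^2/d)^2(n-1)\omega^2/s^2. \]
So each of the $M$ stopped processes is $\nu$-subgaussian in every round $t\le n$. The posterior mean of $v_{i^t}$ is the current value of one of them, and its expectation is therefore at most $\nu\sqrt{2\ln M}$.

Each $x_i\cdot x_j/(\sigma^2\sqrt d)$ with $i\ne j$ is subexponential with constant parameter, so $\E\omega=O(\sigma^2\sqrt d\ln M)$. Thus
\[ \E v_{i^t}\le O\Big(\frac{\sigma^2b^2}{s}\sqrt{\frac{(n-1)\ln^3M}{d}}\Big). \]
This is at most $\sigma b/4$ for $n=\min\{T,\lceil c\,ds^2/(\sigma^2b^2\ln^3M)\rceil\}$ with a small constant $c>0$. Hence $\E[\Loss(T)]\ge n\sigma b/4$.
\end{proof}

Choosing $b$ to balance the two terms gives $\tilde\Omega(s\sqrt{dT})$. So for constant $\sigma$, the leading terms in Theorems~\ref{thm:main}(b) and~\ref{thm:pool} are optimal among all algorithms, up to logarithms. We leave open the exact power of $\sigma$ in Theorem~\ref{thm:pool}.

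\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Bastani et~al.(2021)]{BBK21}
H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021. arXiv:1704.09011.

\bibitem[Bayati et~al.(2020)]{BHJK20}
M.~Bayati, N.~Hamidi, R.~Johari, and K.~Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In \emph{NeurIPS}, 2020. arXiv:2002.10121.

\bibitem[Chernozhukov et~al.(2015)]{CCK15}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields}, 2015.

\bibitem[Garnett et~al.(2012)]{GKXSM12}
R.~Garnett, Y.~Krishnamurthy, X.~Xiong, J.~Schneider, and R.~Mann. Bayesian optimal active search and surveying. In \emph{ICML}, 2012.

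\bibitem[Gaucher(2020)]{G20}
S.~Gaucher. Finite continuum-armed bandits. In \emph{NeurIPS}, 2020.

\bibitem[Graff et~al.(2021)]{GSC21}
D.~E. Graff, E.~I. Shakhnovich, and C.~W. Coley. Accelerating high-throughput virtual screening through molecular pool-based active learning. \emph{Chemical Science}, 2021. Figures quoted from arXiv:2012.07127.

\bibitem[Hao et~al.(2020)]{HLS20}
B.~Hao, T.~Lattimore, and C.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. In \emph{AISTATS}, 2020.

\bibitem[Kannan et~al.(2018)]{KMRWW18}
S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In \emph{NeurIPS}, 2018. arXiv:1801.03423.

\bibitem[Kim and Oh(2024)]{KO24}
S.-J. Kim and M.-h. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. In \emph{NeurIPS}, 2024.

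\bibitem[Raghavan et~al.(2023)]{RSVW23}
M.~Raghavan, A.~Slivkins, J.~W. Vaughan, and Z.~S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. \emph{SIAM Journal on Computing}, 2023. arXiv:2005.10624.

\bibitem[Rudelson and Vershynin(2009)]{RV09}
M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Communications on Pure and Applied Mathematics}, 2009.

\bibitem[Singhvi et~al.(2026)]{SZB26}
P.~Singhvi, Y.~Zou, and A.~Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

\bibitem[Sivakumar et~al.(2020)]{SWB20}
V.~Sivakumar, Z.~S. Wu, and A.~Banerjee. Structured linear contextual bandits: A sharp and geometric smoothed analysis. In \emph{ICML}, 2020. arXiv:2002.11332.

\bibitem[Slivkins et~al.(2025)]{SXZ25}
A.~Slivkins, Y.~Xu, and S.~Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

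\bibitem[Spielman and Teng(2004)]{ST04}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.

\bibitem[Vanchinathan et~al.(2015)]{VMRKK15}
H.~P. Vanchinathan, A.~Marfurt, C.-A. Robelin, D.~Kossmann, and A.~Krause. Discovering valuable items from massive data. In \emph{KDD}, 2015. arXiv:1506.00935.

\bibitem[Zuyev(1999)]{Z99}
S.~Zuyev. Stopping sets: Gamma-type results and hitting properties. \emph{Advances in Applied Probability}, 1999.

\end{thebibliography}

\appendix

\section{Probability Tools and Inequalities}

\begin{fact}[{\citealp[Theorem 1]{APS11}}]\label{fact:selfnorm}
Let $(\mathcal G_t)$ be a filtration. Let $X_t\in\R^d$ be $\mathcal G_{t-1}$-measurable, and let $\eta_t$ be $\mathcal G_t$-measurable and $s$-subgaussian given $\mathcal G_{t-1}$. Fix $\lambda_0>0$, and put $y_t=\sum_{t'\le t}\eta_{t'}X_{t'}$ and $\bar V_t=\lambda_0I+\sum_{t'\le t}X_{t'}X_{t'}^\top$. With probability $1-\delta$, for all $t$,
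\[ y_t^\top\bar V_t^{-1}y_t\le s^2\ln\frac{\det\bar V_t}{\lambda_0^d\,\delta^2}. \]
\end{fact}

We apply this with all perturbations included in $\mathcal G_0$.

\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.
\end{fact}

\begin{fact}\label{fact:mills}
For $z\ge0$, $\phi(z)\le(1+z)(1-\Phi(z))$.
\end{fact}
\begin{proof}
The function $1-\Phi(z)-\phi(z)/(1+z)$ has derivative $-z\phi(z)/(1+z)^2\le0$ and tends to $0$.
\end{proof}

\begin{fact}\label{fact:net}
For $0<\rho\le1$, the unit sphere in $\R^d$ has a $\rho$-net of size at most $2d(3/\rho)^{d-1}$.
\end{fact}
\begin{proof}
Take a maximal $\rho$-separated set. The open balls of radius $\rho/2$ around its points are disjoint and lie in the shell with radii $1\pm\rho/2$. So their number is at most $(2/\rho+1)^d-(2/\rho-1)^d\le2d(2/\rho+1)^{d-1}$.
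\end{proof}

\begin{fact}\label{fact:order}
If $M\ge4T$, the $T$-th largest of $M$ independent standard normals has expectation at least $\sqrt{2\pi}/4$.
\end{fact}
\begin{proof}
This variable is $\Phi^{-1}(U)$, where $U$ has density $f(z)\propto z^{M-T}(1-z)^{T-1}$ and mean $1-T/(M+1)\ge3/4$. For $z\ge1/2$ we have $f(z)\ge f(1-z)$ and $\Phi^{-1}(z)\ge\sqrt{2\pi}(z-1/2)$. Hence
\[ \E\,\Phi^{-1}(U)=\int_{1/2}^1\Phi^{-1}(z)\big(f(z)-f(1-z)\big)\,dz\ge\sqrt{2\pi}\,(\E U-1/2).\qedhere \]
\end{proof}

\end{document}
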